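\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{\bf A Note on Pure Nodes and the Identifiability of Mixed Membership Models without Self-Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual identifiability condition for the Degree-Corrected Mixed Membership model (DCMM) asks for a full rank connection matrix and one pure node in each community. We determine how badly it can fail in networks without self-loops. Up to homeomorphism, the sets of inequivalent parameters that satisfy the condition and share their edge probabilities are exactly the nonempty locally compact semialgebraic sets. Every such set of dimension $d$ occurs with $O(d+1)$ communities, which is optimal up to a constant factor. If two pure nodes per community are required, the only remaining ambiguity comes from communities that are isolated pairs of nodes.
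\end{abstract}

\section{Introduction}
The Degree-Corrected Stochastic Block Model (DCSBM) of \cite{karrer} places each node of a network in one community and gives it a degree parameter. Mixed membership models let a node divide its weight among several communities \citep{airoldi}, and the DCMM combines the two features \citep{zhang,jin}. Each of these models is described by a low rank matrix $\Delta$. A node with all its weight in one community is called pure. It is known that, with a full rank connection matrix and a pure node in every community, $\Delta$ determines the parameters up to relabeling and scaling \citep{zhang,mao,jin}. \cite{arroyo} give a recent multilayer version for networks with self-loops.

A network without self-loops reveals only the off-diagonal entries of $\Delta$. \cite{park} noticed this gap for the DCSBM and closed it when every community has three members. They also showed that two members suffice for the partition. All nodes of a DCSBM are pure, so their theorem suggests two possible repairs of the DCMM: keep one pure node and require large communities, or require more pure nodes.

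In this note, we show that the first repair fails for every community size, and we classify the failures. With one pure node per community, the set of inequivalent parameters compatible with given edge probabilities can be homeomorphic to any nonempty locally compact semialgebraic set, and to nothing else (Theorem \ref{thm2}). A set of dimension $d$ requires at least $d$ communities, and $600(d+2)$ communities suffice however complicated the set is. Even when the parameters are identifiable, the error of estimating them from $T$ independent networks can be of order $T^{-\alpha}$ or worse, with $\alpha$ exponentially small in the number of communities (Proposition \ref{prop3}). These are worst-case statements, and generic memberships do not behave in this way. The second repair works with two pure nodes, unless a community is an isolated pair (Theorem \ref{thm1}). Thus the three pure nodes of \cite{park} can be lowered to two, with this exception, and no further.

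The closest related work concerns factor analysis, where the diagonal is also unknown. Theorem \ref{thm1} uses an argument of \cite{anderson}, and it parallels the results of \cite{bing20,bing23} on factor models with two pure variables per factor. Our main result, Theorem \ref{thm2}, is a universality theorem in the spirit of \cite{mnev}. \cite{shitov} proved one for nonnegative factorizations without pure nodes. \cite{tuncel} encoded the solvability of any polynomial system as a minimum rank positive semidefinite completion of a diagonal, and gave an example with exactly two completions. We borrow two of their devices: extra rows that release off-diagonal entries, and repeated rows that fix diagonal ones. In both of these papers the rank grows with the polynomial system. Here the solutions must also have pure nodes and nonnegative memberships, and the rank is bounded in terms of the dimension alone.

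\section{Model Description}
Let $A$ be the adjacency matrix of an undirected network on $[n]=\{1,\dots,n\}$. A \emph{system} $\{\Pi,\Theta,B\}$ with $K$ communities has three components.
\begin{enumerate}
\item \textbf{Memberships $\Pi$}: a nonnegative $n\times K$ matrix whose rows sum to one. Node $i$ is a \emph{member} of community $k$ if $\Pi_{ik}>0$, and a \emph{pure node} of it if $\Pi_{ik}=1$. Every community must have a pure node.
\item \textbf{Degree parameters $\Theta$}: an $n\times n$ diagonal matrix with entries $\theta_i>0$.
\item \textbf{Connections $B$}: a symmetric nonsingular $K\times K$ matrix.
\end{enumerate}
Put $X=\Theta\Pi$ and $\Delta=XBX^\top$. The edges are independent, with $\mathbb{E}[A]=\PP(\Delta)$, where $\PP$ sets the diagonal of a matrix to zero.

Fix $n$ and $K$. For $j=1,2$, let $\cM_j$ be the set of matrices $\Delta$ given by systems with at least $j$ pure nodes per community. We study the \emph{identified sets}
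\[
\cI_j(\Delta)=\{\tilde\Delta\in\cM_j\mid \PP(\tilde\Delta)=\PP(\Delta)\}\subset\R^{n\times n}.
\]
By Proposition \ref{prop1} below, their points correspond to systems up to relabeling and scaling.

We write $e_i$ for coordinate vectors, $\mathbf 1$ for a vector of ones, $\oplus$ for the block diagonal sum, and $\Delta_{IJ}$ for a submatrix. Inequalities between vectors or matrices are entrywise. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities, and a map is semialgebraic if its graph is.

A \emph{pure set} $I$ consists of one pure node from each community. The corresponding rows $X_I$ form a positive diagonal matrix. Hence $\Delta_{II}=X_IBX_I$ is nonsingular, and
\begin{equation}\label{pure}
\Delta_{\cdot I}\Delta_{II}^{-1}=XX_I^{-1}\ge0,\qquad \Delta=\Delta_{\cdot I}\Delta_{II}^{-1}\Delta_{I\cdot}.
\end{equation}

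\begin{lemma}\label{lem1}
Let $\mathcal O$ be the open set of symmetric matrices $\Delta$ of rank at least $K$ such that $\Delta w>0$ for some vector $w$. Then $\cM_1\subset\mathcal O$. If a sequence in $\cM_1$ with a common pure set $I$ converges to $\Delta\in\mathcal O$, then $\Delta$ is given by a system with pure set $I$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}:} For the inclusion, solve $BX^\top w=\mathbf 1$. For the second claim, use \eqref{pure} to write the terms of the sequence as $\Delta^{(t)}=X^{(t)}\Delta^{(t)}_{II}X^{(t)\top}$, with $X^{(t)}\ge0$ and $X^{(t)}_I$ the identity. Choose $w$ with $\Delta w>0$. Since $X^{(t)}(\Delta^{(t)}w)_I=\Delta^{(t)}w$, the matrices $X^{(t)}$ are bounded. A limit point $X$ satisfies $\Delta=X\Delta_{II}X^\top$. The rank condition makes $\Delta_{II}$ nonsingular, and $\Delta w>0$ shows that $X$ has no zero row. \hfill$\Box$

\medskip
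Call a nonempty bounded set in $\R^h$ \emph{elementary} if it is defined by
\begin{itemize}
\item finitely many weak affine inequalities;
\item strict inequalities $v_i>0$ for some of the coordinates;
\item equations $\sum_i(\mu_iv_i^2+\nu_iv_i)=c$, with each coordinate occurring in at most two of them.
\end{itemize}
The number of affine inequalities is unrestricted. In our construction they will cost nodes but no communities.

\begin{lemma}\label{lem2}
Every nonempty locally compact semialgebraic set $V$ of dimension $d$ is semialgebraically homeomorphic to an elementary set in $\R^{4d+5}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}:} A noncompact, locally compact semialgebraic set has a semialgebraic one-point compactification. A compact semialgebraic set has a semialgebraic triangulation in which a given point is a vertex \citep[Proposition 2.5.9 and Theorem 9.2.1]{bcr}. If $V$ is compact, we add an isolated point instead of compactifying. So we may assume that $V=|L|\setminus\{o\}$, where $L$ is a finite simplicial complex of dimension $d$ and $o$ is a vertex. After a barycentric subdivision, the vertices have colors $\kappa(t)\in[d+1]$ that are distinct within each simplex. Name the vertices by distinct integers $t$. Then $|L|$ is the set of probability vectors $(w_t)$ whose support is a simplex of $L$.

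For an arbitrary probability vector $w$ and each color $k$, put
\[
(a_k,b_k,c_k)=\sum_{\kappa(t)=k}w_t\,(1,t,t^2).
\]
The resulting vectors $(a,b,c)$ fill a polytope in $\R^{3d+3}$. For a nonempty set $\sigma$ of vertices with distinct colors, define the linear function
\[
\rho_\sigma=\sum_{t\in\sigma}\big(c_{\kappa(t)}-2tb_{\kappa(t)}+t^2a_{\kappa(t)}\big)+\sum_{k\notin\kappa(\sigma)}a_k .
\]
In terms of $w$, it equals $\sum_{t\notin\sigma}m_tw_t$ with all coefficients $m_t\ge1$. Let $E$ be the set of $(a,b,c,z)\in\R^{4d+4}$ such that $(a,b,c)$ lies in the polytope and
\begin{gather}
z_1\ge\dots\ge z_{d+1}\ge0,\quad \sum_jz_j=1,\quad \sum_{k\in S}a_k\le\sum_{j\le|S|}z_j\ \text{ for }S\subset[d+1],\label{major}\\
\sum_k(a_kc_k-b_k^2)+\|z\|_2^2-\|a\|_2^2=0,\label{quadric}\\
z_{|\sigma|}\le\rho_\sigma\quad\text{for every such $\sigma$ that is not a simplex of $L$}.\label{nonface}
\end{gather}

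We first interpret \eqref{quadric}. The term $a_kc_k-b_k^2$ is the sum of $w_tw_{t'}(t-t')^2$ over pairs of vertices of color $k$. Let $a^\downarrow$ be the decreasing rearrangement of $a$. Summation by parts and \eqref{major} give $(a^\downarrow)^\top(z-a^\downarrow)\ge0$, so $\|z\|_2^2-\|a\|_2^2\ge\|z-a^\downarrow\|_2^2$. Therefore \eqref{major} and \eqref{quadric} hold exactly when the support of $w$ has distinct colors and $z=a^\downarrow$. In that case $(a,b)$ determines $w$, and $z_j$ is its $j$-th largest weight.

If the support $\sigma$ of $w$ is not a simplex, then $z_{|\sigma|}>0=\rho_\sigma$, so \eqref{nonface} fails. Conversely, let $w\in|L|$, and let $\sigma$ be a set as in \eqref{nonface} with $z_{|\sigma|}>0$. The $|\sigma|$ heaviest vertices form a simplex, so one of them lies outside $\sigma$. This gives $\rho_\sigma\ge z_{|\sigma|}$.

Thus $w\mapsto(a,b,c,z)$ is a continuous semialgebraic bijection from the compact set $|L|$ onto $E$, and hence a homeomorphism. To remove $o$, add a coordinate $u$ with $u=\rho_{\{o\}}$, written as two weak inequalities, and require $u>0$. Finally, diagonalize the quadratic form in \eqref{quadric} by a linear change of the first $4d+4$ coordinates. \hfill$\Box$

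\section{The Identifiability Issue on the DCMM}
\subsection{The known result}
We recall the standard statement, in which the diagonal is given \citep{zhang,mao,jin}.

\begin{proposition}\label{prop1}
Two systems give the same $\Delta$ if and only if $\tilde X=XD^{-1}P$ and $\tilde B=P^\top DBDP$, for a positive diagonal matrix $D$ and a permutation matrix $P$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop1}:} Sufficiency follows by substitution. For necessity, note that $BX^\top$ has rank $K$. The rows of $\Delta$ therefore generate a cone with $K$ extreme rays, and the rows on one extreme ray are those of the pure nodes of one community. So the two systems share a pure set $I$. After matching the labels, take $D=\tilde X_I^{-1}X_I$ and use \eqref{pure}. \hfill$\Box$

\medskip
Accordingly, we call $\Delta$ \emph{identifiable} if $\cI_1(\Delta)=\{\Delta\}$.

\subsection{Counterexamples}
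The first example shows that large communities do not help.

\begin{example}\label{ex1}
Let $K=2$, $n\ge3$ and $\Theta=I_n$. Nodes $1$ and $2$ are pure in communities $1$ and $2$, and every other node has membership $(t,1-t)$. Take
\[
B_t=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac1{200}\begin{bmatrix}(1-t)/t&-1\\-1&t/(1-t)\end{bmatrix},\qquad 0.01\le t\le0.99.
\]
This matrix is positive definite with entries in $(0,1)$, and $B_t(t,1-t)^\top=\frac12\mathbf 1$. Hence $\Delta_{12}=0.495$, and every other edge has probability $1/2$, whatever the value of $t$.
\end{example}

The same distribution thus allows all but two nodes to have $99\%$ of their weight in either community. The next example shows that a DCSBM with a community of size two can be confused with a mixed system.

\begin{example}\label{ex2}
Let $n=5$, and consider
\begin{align*}
X^\top&=\begin{bmatrix}1&1&0&0&0\\0&0&1&1&1\end{bmatrix},& B&=\frac1{10}\begin{bmatrix}2&1\\1&2\end{bmatrix};\\
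\tilde X^\top&=\begin{bmatrix}1&1/2&0&0&0\\0&1/4&1&1&1\end{bmatrix},& \tilde B&=\frac1{10}\begin{bmatrix}7/2&1\\1&2\end{bmatrix}.
\end{align*}
Both systems give edge probability $0.2$ within $\{1,2\}$ and within $\{3,4,5\}$, and $0.1$ between these sets.
\end{example}

\subsection{Identifiability with two pure nodes}
Community $k$ is an \emph{isolated pair} if its only members are two pure nodes and $B_{kl}=0$ for all $l\ne k$.

\begin{theorem}\label{thm1}
Let $\Delta\in\cM_2$.
\begin{enumerate}
\item[(a)] If every community has at least three members, then $\cI_1(\Delta)=\{\Delta\}$.
\item[(b)] If exactly $t$ communities are isolated pairs, then $\cI_2(\Delta)$ is homeomorphic to $\R^t$. Its points arise by replacing $(\theta_a,\theta_b)$ with $(s\theta_a,\theta_b/s)$, with one factor $s>0$ for each isolated pair $\{a,b\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm1}:} Let $\tilde\Delta\in\cI_1(\Delta)$. Suppose that $I$ and $J$ are disjoint sets of $K$ nodes, neither containing $i$, with $X_I$ and $X_J$ nonsingular. Then $\Delta_{IJ}$ is nonsingular. The minor with rows $I\cup\{i\}$ and columns $J\cup\{i\}$ vanishes for both matrices and involves only one diagonal entry. Therefore
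\begin{equation}\label{minor}
\tilde\Delta_{ii}=\Delta_{iJ}\Delta_{IJ}^{-1}\Delta_{Ii}=\Delta_{ii}.
\end{equation}
Take two disjoint pure sets as $I$ and $J$. If $i$ lies in one of them and its community has a third member, replace $i$ by that member, which preserves nonsingularity and disjointness. So $\tilde\Delta_{ii}=\Delta_{ii}$ unless $i$ belongs to a community with only two members. This proves (a).

For (b), let $\tilde\Delta\in\cI_2(\Delta)$, put $C=\tilde\Delta-\Delta$, and suppose that $C_{aa}\ne0$. Apply the previous paragraph to both systems. It shows that $a$ is pure in communities $\{a,b\}$ and $\{a,\tilde b\}$ of the two systems. So there are $c,\tilde c>0$ with $x=e_a-ce_b\in\ker\Delta$ and $y=e_a-\tilde ce_{\tilde b}\in\ker\tilde\Delta$. Then $x^\top Cy=0$. As $C$ is diagonal and $C_{aa}\neq0$, this forces $b=\tilde b$.

If $\Delta_{aj}\ne0$ for some $j\notin\{a,b\}$, then $c=\Delta_{aj}/\Delta_{bj}=\tilde c$. This gives $Cx=0$, a contradiction. Hence $\{a,b\}$ is an isolated pair. Moreover, $\tilde\Delta_{aa}=\tilde c\Delta_{ab}$ and $\tilde\Delta_{bb}=\Delta_{ab}/\tilde c$, which is the stated change with $s^2=\tilde c/c$. Conversely, such a change preserves $\PP(\Delta)$ and multiplies $\Delta_{aa}\ne0$ by $s^2$. \hfill$\Box$

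\medskip
Part (a) contains Theorem 1 of \cite{park}, and it needs the size condition on only one of the two systems. Example \ref{ex2} shows that its third member cannot be dropped.

\subsection{Identified sets with one pure node}
Call a system \emph{$m$-regular} if $\Theta=I_n$, the matrix $B$ is positive definite with positive entries, all edge probabilities lie in $[1/4,3/4]$, and at least $m$ nodes are members of every community. Our main result is the following.

\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(a)] For every $\Delta\in\cM_1$, the set $\cI_1(\Delta)$ is locally compact and semialgebraic, and its dimension is at most $K$.
\item[(b)] Let $V$ be a nonempty locally compact semialgebraic set of dimension $d$, and let $m\ge1$. There are $K\le600(d+2)$, $n$ and $\Delta\in\cM_1$ such that $\cI_1(\Delta)$ is semialgebraically homeomorphic to $V$. Every point of $\cI_1(\Delta)$ is given by an $m$-regular system.
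\end{enumerate}
\end{theorem}

By the last sentence, the identified set in (b) does not shrink if we remove the degree correction or require $B$ to be positive definite. A bounded number of communities already produces every positive finite number of solutions, every finite graph and every closed surface.

The proof of (b) has two parts. The first converts conditions on the inverse of a matrix with unknown diagonal into a network.

\begin{lemma}\label{lem3}
Let $M_0$ be a symmetric $k\times k$ matrix with zero diagonal. Let $Y$ be a $k\times r$ matrix whose first three columns are $\mathbf 1$, $\mathbf 1$ and $(1,\dots,k)^\top$. Let $G$ be a set of two-element subsets of $[r]$, and let a number $c_{\alpha\beta}$ be prescribed for every other two-element subset. Let $\cT$ be a finite set of nonzero nonnegative vectors spanning $\R^r$. Define $\cS$ as the set of nonsingular matrices $M$ with
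\begin{gather*}
\PP(M)=M_0,\qquad M^{-1}Y\lambda\ge0\ \text{ for all }\lambda\in\cT,\\
(Y^\top M^{-1}Y)_{\alpha\beta}=c_{\alpha\beta}\ \text{ for all prescribed pairs}.
\end{gather*}
Assume that $\cS$ is nonempty and that its elements are positive definite with uniformly bounded inverses. Assume also that some $\lambda\in\cT$ satisfies $\lambda>0$ and $M^{-1}Y\lambda>0$ for all $M\in\cS$.

Then, for $K=k+|G|+r+1$ and every $m$, the set $\cS$ is semialgebraically homeomorphic to an identified set $\cI_1(\Delta)$ whose points are all given by $m$-regular systems.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}:} \emph{Step 1: prescribing the remaining entries.} Write $H=Y^\top M^{-1}Y$, and choose $R$ larger than all $|H_{\alpha\beta}|$ on $\cS$. Let $C$ be the symmetric $r\times r$ matrix with entries $c_{\alpha\beta}$ on the prescribed pairs, $R$ on $G$, and $2rR$ on the diagonal. Form $\hat Y$ by appending to $Y$ the rows $(e_\alpha+e_\beta)^\top$ for $\{\alpha,\beta\}\in G$ and $e_\alpha^\top$ for $\alpha\in[r]$. It has $K-1$ rows.

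A nonsingular matrix $\hat M$ with $\PP(\hat M)=M_0\oplus0$ has the form $M\oplus\diag(s)^{-1}$, and
\[
\hat Y^\top\hat M^{-1}\hat Y=H+\sum_{\{\alpha,\beta\}\in G}s_{\alpha\beta}(e_\alpha+e_\beta)(e_\alpha+e_\beta)^\top+\sum_\alpha s_\alpha e_\alpha e_\alpha^\top.
\]
This equals $C$ exactly when $H$ has the prescribed entries and
\[
s_{\alpha\beta}=R-H_{\alpha\beta},\qquad s_\alpha=2rR-H_{\alpha\alpha}-\sum_{\beta:\{\alpha,\beta\}\in G}s_{\alpha\beta}.
\]
For $M\in\cS$ these numbers are positive and bounded, so the appended entries of $\hat M^{-1}\hat Y\lambda$ are nonnegative. Hence $M\mapsto\hat M$ is a semialgebraic homeomorphism from $\cS$ onto the set $\hat\cS$ of nonsingular matrices that have the given off-diagonal entries and satisfy
\begin{equation}\label{hat}
\hat Y^\top\hat M^{-1}\hat Y=C,\qquad w_\lambda:=\hat M^{-1}\hat Y\lambda\ge0\ \text{ for all }\lambda\in\cT.
\end{equation}

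\emph{Step 2: normalization.} The first three columns of $Y$ ensure that no two rows $y_j$ of $\hat Y$ are proportional. Adding a large multiple of $e_1$ to $\mathbf 1$ gives a vector $\ell$ with $\hat Y\ell>0$. Conditions \eqref{hat} are unaffected when $(\hat Y,\hat M)$ is replaced by $(D\hat Y,D\hat MD)$, for a fixed positive diagonal matrix $D$. Taking $D_{jj}=y_j^\top\ell/\|y_j\|_2^2$, we may assume that $0,y_1,\dots,y_{K-1}$ are distinct points of the sphere
\[
\Sigma=\{y\in\R^r\mid\|y\|_2^2=y^\top\ell\}.
\]
After multiplying $\cT$ by a small constant, we also have $\mathbf 1^\top w_\lambda<1$ on $\hat\cS$. For $\lambda\in\cT$ we have $w_\lambda\ne0$. So $C\lambda=\hat Y^\top w_\lambda$ is a convex combination of points of $\Sigma$ that gives positive weight to $0$ and to some $y_j$. It therefore lies strictly inside $\Sigma$.

\emph{Step 3: the network.} We may assume $m\ge K+2$. Label the communities $0,\dots,K-1$. For each $j\ge1$ take one pure node of community $j$, called \emph{anchor} $j$. For each $\lambda\in\cT\cup\{0\}$ take $m$ nodes of \emph{type} $\lambda$, with membership $\pi_\lambda$. Here $\Theta=I_n$ and
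\begin{equation}\label{network}
\pi_\lambda=\begin{bmatrix}1-\mathbf 1^\top w_\lambda\\ w_\lambda\end{bmatrix},\qquad B=\tfrac12\mathbf 1\mathbf 1^\top+\eta\,(0\oplus\hat M),\qquad\eta>0.
\end{equation}
Nodes of type $0$ are pure in community $0$, and $B$ is positive definite. Each entry of $\Delta$ is $1/2$ plus $\eta$ times
\begin{equation}\label{entries}
\begin{cases}
\hat M_{jj'}&\text{for anchors $j$ and $j'$},\\
y_j^\top\lambda&\text{for anchor $j$ and a node of type $\lambda$},\\
\lambda^\top C\lambda'&\text{for nodes of types $\lambda$ and $\lambda'$}.
\end{cases}
\end{equation}
So $\PP(\Delta)$ does not depend on $\hat M\in\hat\cS$, and for small $\eta$ all these systems are $m$-regular. The map $\hat M\mapsto\Delta$ is affine and injective. It remains to show that its image is the whole identified set.

\emph{Step 4: there are no other systems.} Let $\tilde\Delta\in\cI_1(\Delta)$ have pure set $I$. Put $\phi(i)=y_j$ if $i$ is anchor $j$, and $\phi(i)=C\lambda$ if $i$ has type $\lambda$. Let $i\notin I$ be an anchor or a node of type $0$. By \eqref{pure}, $\tilde\Delta_{i\cdot}=\sum_{a\in I}c_a\tilde\Delta_{a\cdot}$ with $c_a\ge0$. Every type has a node outside $I\cup\{i\}$, and in its column this identity involves only off-diagonal entries. By \eqref{entries}, type $0$ gives $\sum_ac_a=1$. Since $\cT$ spans $\R^r$, the other types then give $\phi(i)=\sum_ac_a\phi(a)$. But $\phi(i)$ is on $\Sigma$, and every $\phi(a)$ is on or inside $\Sigma$. Hence $\phi(a)=\phi(i)$ whenever $c_a>0$.

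No other node shares the value of $\phi$ with an anchor, so all anchors belong to $I$. Now take a node $i\notin I$ of type $0$. It follows that the remaining element $i_0$ of $I$ has type $0$, and that rows $i$ and $i_0$ of $\tilde\Delta$ agree. In particular, $\tilde\Delta_{i_0i_0}=1/2$. Thus $\tilde\Delta_{II}$ has the form of $B$ in \eqref{network}, for a matrix $\hat M$ with the given off-diagonal entries. Its Schur complement $\eta\hat M$ is nonsingular because $\tilde\Delta_{II}$ is.

Define $w_\lambda$ and $\pi_\lambda$ from this $\hat M$. For every node $i\notin I$ of type $\lambda$, we have $\tilde\Delta_{Ii}=\tilde\Delta_{II}\pi_\lambda$. By \eqref{pure}, $w_\lambda\ge0$ and $\tilde\Delta$ is given by the system \eqref{network}. Comparing the entries of distinct nodes outside $I$ gives $\lambda^\top(\hat Y^\top\hat M^{-1}\hat Y-C)\lambda'=0$ for all $\lambda,\lambda'\in\cT$. Therefore $\hat M\in\hat\cS$. \hfill$\Box$

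\medskip
The second part encodes an elementary set. Its affine inequalities become the nonnegativity of memberships in a single community.

\begin{proposition}\label{prop2}
Let $V\subset\R^h$ be elementary and let $m\ge1$. Then $V$ is semialgebraically homeomorphic to an identified set $\cI_1(\Delta)$ with $K\le150(h+2)$, whose points are all given by $m$-regular systems.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop2}:} Put $N=h+1$, and choose $R_0$ larger than all $|v_i|$ on $V$. Set $x_i=v_i/(2NR_0)$ if $v_i>0$ is a defining condition, and $x_i=(v_i+R_0)/(2NR_0)$ otherwise. Add the coordinate $x_N=1-\sum_{i<N}x_i$. Then $V$ becomes the set of $x>0$ with $\mathbf 1^\top x=1$ and
\begin{equation}\label{normal}
\gamma^\top x\ge0\ \ (\gamma\in\Gamma),\qquad \sum_{i\in J_e}(\mu_{ei}x_i^2+\nu_{ei}x_i)=c_e\ \ \text{for each equation $e$}.
\end{equation}
Here $\Gamma$ is finite, and we scale its elements so that $\|\gamma\|_\infty\le1/4$. The sets $J_e$ are nonempty, and each index lies in at most two of them.

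\emph{Step 1: the matrix.} For a vector $x$ of any length with nonzero entries, define
\[
W(x)=\begin{bmatrix}2+\mathbf 1^\top x&\mathbf 1^\top\\ \mathbf 1&\diag(x)^{-1}\end{bmatrix},\qquad U(x)=\diag(x)^{-1}+\mathbf 1\mathbf 1^\top.
\]
Direct multiplication gives
\begin{equation}\label{inverse}
W(x)^{-1}=\big(0\oplus\diag(x)\big)+\frac12\begin{bmatrix}1\\-x\end{bmatrix}\begin{bmatrix}1\\-x\end{bmatrix}^\top,\quad U(x)^{-1}=\diag(x)-\frac12xx^\top,
\end{equation}
where the second formula assumes $\mathbf 1^\top x=1$. The terms $xx^\top$ have opposite signs, and their cancellation will keep $K$ linear in $N$. Let
\[
M(x)=W(x)\oplus U(x)\oplus W(x_1)\oplus\dots\oplus W(x_N).
\]
This matrix has size $k=4N+1$, and $M_0=\PP(M(x))$ does not depend on $x$. Name the coordinate vectors $o,a_1,\dots,a_N$ in the first block, $b_1,\dots,b_N$ in the second, and $p_i,q_i$ in the block $W(x_i)$. Put $a=\sum_ia_i$, $b=\sum_ib_i$ and $g_i=a_i+b_i$.

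\emph{Step 2: the equations.} For a nonsingular $M$ with $\PP(M)=M_0$, write $[u,u']=u^\top M^{-1}u'$. For all $i$, impose
\begin{gather}
[o,o]=[b,b]=[p_i,p_i]=\tfrac12,\qquad [o,a]=-\tfrac12,\label{eq1}\\
[o+b,g_i]=0,\qquad [g_i+q_i,\,g_i+4p_i]=0.\label{eq2}
\end{gather}
We claim that these hold exactly when $M=M(x)$ for some $x$ with nonzero entries and $\mathbf 1^\top x=1$. Such matrices satisfy them by \eqref{inverse}, which also gives
\begin{equation}\label{cancel}
[g_i,g_i]=2x_i,\qquad [g_i,g_j]=0\quad(i\ne j).
\end{equation}

Conversely, assume \eqref{eq1} and \eqref{eq2}. Row $a_i$ of the identity $MM^{-1}o=o$ reads $\frac12+M_{a_ia_i}[o,a_i]=0$. So $x_i=1/M_{a_ia_i}$ is defined, and $[o,a_i]=-x_i/2$. Row $o$ gives $M_{oo}=2+\mathbf 1^\top x$. Thus the first block is $W(x)$, and $[o,a]=-\frac12$ gives $\mathbf 1^\top x=1$. The same argument shows that the $i$-th small block is $W(x_i')$ for some $x_i'\ne0$. Write the second block as $\diag(\delta)+\mathbf 1\mathbf 1^\top$. Row $b_i$ of $MM^{-1}b=b$ gives $\delta_i[b,b_i]=\frac12$, while the first equation in \eqref{eq2} gives $[b,b_i]=x_i/2$. So this block is $U(x)$. The second equation in \eqref{eq2} now reads $2x_i-2x_i'=0$, which proves the claim.

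Since $[q_i,q_i]=x_i+x_i^2/2$ and $[q_i,p_i]=-x_i/2$, equation $e$ of \eqref{normal} is equivalent to
\begin{equation}\label{eq3}
[u_e,u_e']=c_e,\quad u_e=\sum_{i\in J_e}q_i,\quad u_e'=\sum_{i\in J_e}\big(2\mu_{ei}q_i+(4\mu_{ei}-2\nu_{ei})p_i\big).
\end{equation}

\emph{Step 3: the columns.} Let $Y$ have the following columns, with repetitions as listed:
\begin{itemize}
\item nine global columns $\mathbf 1,\ \mathbf 1,\ (1,\dots,k)^\top,\ o,\ o,\ a,\ b,\ b,\ o+b$;
\item for each $i$, the columns $g_i,\ p_i,\ p_i,\ q_i,\ g_i+q_i,\ g_i+4p_i$, with index set $\{i\}$;
\item for each $e$, the columns $u_e,\ u_e'$, with index set $J_e$.
\end{itemize}
Each equation in \eqref{eq1}, \eqref{eq2} and \eqref{eq3} prescribes one off-diagonal entry of $Y^\top M^{-1}Y$. Prescribe also the value $0$ for every pair of nonglobal columns with disjoint index sets. By \eqref{cancel}, these extra conditions follow from the others. Let $G$ consist of the remaining pairs. Each index belongs to at most ten index sets of columns, so $r\le10N+9$ and $|G|\le9r+45N$. Consequently,
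\[
k+|G|+r+1\le149N+92\le150(h+2).
\]

\emph{Step 4: the inequalities.} By \eqref{inverse}, $W(x)^{-1}$ maps $(y_0,y_1,y_2,\dots)$ to the vector with entries $\zeta$ and $x_i(y_i-\zeta)$, where $\zeta=(y_0-\sum_ix_iy_i)/2$. The entries of $U(x)^{-1}y$ are $x_i(y_i-x^\top y/2)$. Put
\[
y^*=\tfrac32o+\sum_i\big(g_i+\tfrac32p_i+q_i\big),\qquad y^\gamma=y^*-\tfrac12o-\sum_i\gamma_ig_i .
\]
Entry $b_i$ of $M(x)^{-1}y^*$ is $x_i/2$, so its nonnegativity forces $x>0$. Assume now that $x>0$. In every block, the factors $\zeta$, $y_i-\zeta$ and $y_i-x^\top y/2$ are at least $1/4$ at $y^*$, and they change by at most $2\|y-y^*\|_\infty$ when $y^*$ is replaced by $y$. Hence $M(x)^{-1}y>0$ whenever $\|y-y^*\|_\infty\le1/10$.

Entry $o$ of $M(x)^{-1}y^\gamma$ is $\zeta=\gamma^\top x/2$, and $|\zeta|\le1/8$. Its entries $a_i$ and $b_i$ are $x_i(1-\gamma_i-\zeta)>0$ and $x_i(\frac12-\gamma_i+\zeta)>0$, and its other entries are the same as for $y^*$. So $M(x)^{-1}y^\gamma\ge0$ if and only if $\gamma^\top x\ge0$.

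Write $y^*=Y\lambda^*$ and $y^\gamma=Y\lambda^\gamma$ with $\lambda^*,\lambda^\gamma\ge0$. Let $\cT$ consist of $\lambda^*$, all $\lambda^\gamma$, all $\lambda^*+\varepsilon e_\alpha$ with $\alpha\in[r]$, and $\lambda^*+\varepsilon\mathbf 1$, where $0<\varepsilon r\max|Y_{j\alpha}|\le1/10$. This set spans $\R^r$, and we have shown that $\cS=\{M(x)\mid x\in V\}$. These matrices are positive definite, and the entries of their inverses are at most $3/2$ in absolute value. The vector $\lambda^*+\varepsilon\mathbf 1$ meets the last assumption of Lemma \ref{lem3}, which completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:} Part (b) follows from Lemma \ref{lem2} and Proposition \ref{prop2}, since $150(4d+7)\le600(d+2)$.

For (a), the set $\cI_1(\Delta)$ is semialgebraic by the Tarski--Seidenberg theorem. There are finitely many possible pure sets, so Lemma \ref{lem1} shows that it is closed in $\mathcal O$, and hence locally compact. By \eqref{pure}, a point $\tilde\Delta$ with pure set $I$ is determined by the diagonal of $\tilde\Delta_{II}$. Thus $\cI_1(\Delta)$ is a finite union of semialgebraic sets that project injectively into $\R^K$, and its dimension is at most $K$. \hfill$\Box$

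\subsection{Additional remarks}
Under the assumptions of Theorem \ref{thm1}(a), formula \eqref{minor} makes the diagonal a smooth function of the edge probabilities near $\Delta$. With one pure node, an identifiable $\Delta$ may be only H\"older stable. The next result shows that the logarithm of the worst exponent, over identifiable models with at most $K$ communities, lies between constant multiples of $K$ and $K\log K$ for large $K$. Below, $\|\cdot\|$ is the largest absolute entry, and $c,c'$ are positive constants that may depend on $\Delta$ or $L$.

\begin{proposition}\label{prop3}
\begin{enumerate}
\item[(a)] For each $L\ge1$, there are $K\le150(L+3)$, $n$ and identifiable matrices $\Delta_t\in\cM_1$, $0\le t\le1/2$, with edge probabilities in $[1/4,3/4]$ and
\[
\|\Delta_t-\Delta_0\|\ge ct,\qquad\|\PP(\Delta_t-\Delta_0)\|\le c't^{2^L}.
\]
There is a membership weight such that every estimator of it from $T$ independent Bernoulli networks has, for some $t$, expected absolute error at least $cT^{-1/2^{L+1}}$.
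\item[(b)] If $\Delta\in\cM_1$ is identifiable and $\omega=(8K+8)^{2(K+7)}$, then $\|\tilde\Delta-\Delta\|^\omega\le c\|\PP(\tilde\Delta-\Delta)\|$ for all $\tilde\Delta\in\cM_1$ near $\Delta$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop3}:} For (a), apply Proposition \ref{prop2} to the one-point sets
\[
V_t=\{v\in\R^{L+1}\mid v_1\ge0,\ \ v_{j+1}=v_j^2\ (j\le L),\ \ v_{L+1}=t^{2^L}\}.
\]
The bound on $M(x)^{-1}$ is uniform in $x$, so all auxiliary constants can be chosen independently of $t$. Only one prescribed value $c_{\alpha\beta}$ then depends on $t$, and it is affine in $t^{2^L}$. The second inequality follows from \eqref{entries}. The first holds because $x_1$ is a nonconstant affine function of $v_1=t$, and $M_{b_1b_1}=1+1/x_1$.

The weight of a node of type $\lambda^*$ in the community of anchor $b_1$ is a fixed positive multiple of $x_1$. It therefore changes by at least $ct$ between $\Delta_0$ and $\Delta_t$. The Kullback--Leibler divergence between the two laws of $T$ networks is at most $c'Tt^{2^{L+1}}$. Take $t$ to be a small multiple of $T^{-1/2^{L+1}}$. Pinsker's inequality bounds the total variation distance by $1/2$, and Le Cam's two-point bound gives the claim.

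For (b), we use the following theorem of \cite{basu}. Let $f,g$ be continuous semialgebraic functions on a compact set $Q\subset\R^K$, with $f^{-1}(0)\subset g^{-1}(0)$. Suppose that $Q$ and the graphs of $f$ and $g$ are defined by quantifier-free formulas in polynomials of degree at most $s$, where $s\ge2$. Then $|g|^{\omega}\le c|f|$ on $Q$ with $\omega=(8s)^{2(K+7)}$.

By Lemma \ref{lem1} and Proposition \ref{prop1}, a pure set $I$ of any $\tilde\Delta$ close enough to $\Delta$ is also a pure set of $\Delta$. Fix such an $I$. Let $Q$ be a closed cube around $0$ on which $F(\xi)=(\Delta_{II}+\diag(\xi))^{-1}$ exists. Define $f(\xi)$ as the maximum of $0$, the entries of $-F(\xi)\Delta_{Ii}$ for $i\notin I$, and the numbers $|\Delta_{iI}F(\xi)\Delta_{Ij}-\Delta_{ij}|$ for distinct $i,j\notin I$. If $f(\xi)=0$, we obtain a point of $\cI_1(\Delta)$ by taking $B=F(\xi)^{-1}$, $X_I$ the identity, and $X_{i\cdot}=\Delta_{iI}F(\xi)$ for $i\notin I$. So $\xi=0$.

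By Cramer's rule, the graph of $f$ is defined by polynomials of degree at most $K+1$. Hence $\|\xi\|^\omega\le cf(\xi)$ on $Q$. Now let $\xi$ be the diagonal of $\tilde\Delta_{II}-\Delta_{II}$, and let $\epsilon=\|\PP(\tilde\Delta-\Delta)\|$. By \eqref{pure}, $f(\xi)$ would vanish if it were computed from the off-diagonal entries of $\tilde\Delta$. It is locally Lipschitz in these entries, so $f(\xi)\le c\epsilon$. Finally, \eqref{pure} gives $\|\tilde\Delta-\Delta\|\le c(\|\xi\|+\epsilon)$. \hfill$\Box$

\section{Conclusion}
For mixed membership networks without self-loops, the size condition of \cite{park} must be read as a condition on pure nodes. Two per community suffice, apart from isolated pairs. With one, no lower bound on the number of members restricts the topology of the identified set.

The systems constructed here are special. By \eqref{minor}, any system in which the rows of $X$ contain three disjoint bases of $\R^K$ is identifiable. This covers generic memberships when $n\ge3K$, so our results do not conflict with consistency theorems that assume well spread memberships. We have not tried to reduce the constant in Theorem \ref{thm2}, and we leave open the logarithmic gap between the two parts of Proposition \ref{prop3}.

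\end{document}
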